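\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Adaptive Privacy Budgets in Federated Learning under Exact Accounting: The Worst-Case Exponent of $\delta$ Is $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Federated learning (FL) protocols often revise the number of rounds and the noise level during training, and then account for privacy as if the realized schedule had been fixed in advance. This is sound for the moments accountant, but it was recently found to be unsound for exact accountants. We determine the worst-case order of the error. Suppose that every realizable schedule satisfies $(\epsilon,\delta)$-differential privacy (DP) when run non-adaptively, where $\epsilon\le\ln(1/\delta)$. We prove that the adaptive protocol satisfies $(\epsilon,\delta^{3/4-o(1)})$-DP as $\delta\to0$. The value of $\epsilon$ is unchanged, the mechanisms are arbitrary, and the bound does not depend on the number of rounds. For every fixed $\epsilon>0$, the exponent $3/4$ is optimal. It is attained with Laplace noise and random scheduling, by a server that shortens the horizon once and ends with a round of full participation. We further show that, for fixed $\epsilon>0$, the guarantee improves to $\delta^{1-o(1)}$ in three cases: when $\epsilon$ is raised by $\delta^{o(1)}$, when the accountant applies optimal composition to per-round parameters $(\epsilon_t,\delta_t)$, and when every round uses a sampled Gaussian mechanism.
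\end{abstract}

\begin{IEEEkeywords}
Federated learning, differential privacy, privacy budget allocation, privacy filter, fully adaptive composition.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) allows mobile terminals (MTs) to train a common model while their records stay on the devices~\cite{McMahan}. The uploaded parameters can still reveal these records to the server~\cite{Leakage}. Each MT therefore perturbs its uploads so that the whole training process satisfies differential privacy (DP)~\cite{DMNS}. This gives the MT a finite privacy budget to divide among the communication rounds.

A good division is rarely known before training. The work in~\cite{LeeKifer} selected the budget of each gradient step at run time. The work in~\cite{Wei}, which is our starting point, combined random scheduling of MTs with communication rounds discounting (CRD). When progress stalls, CRD shortens the horizon and lowers the noise so as to spend the remaining budget. Its noise recalculation~\cite[Theorem~4]{Wei} applies the moments accountant~\cite{Abadi} to the realized noise levels as though they had been announced beforehand.

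Rules of this kind are called privacy filters~\cite{RRUV}. The works in~\cite{FZ,Lecuyer} proved that they are valid for moments of a fixed order. The works in~\cite{ST,KTH} proved the same for Gaussian DP, and the work in~\cite{Whitehouse} matched the advanced composition theorem. For a fixed schedule, however, one can now compute the exact privacy parameters~\cite{KOV,MV,KJH,Gopi,DRS,ZDW}, which generally permits less noise. The work in~\cite{Whitehouse} asked what becomes of these exact results when the parameters are chosen adaptively.

The works in~\cite{Regehr,Tran} showed that the resulting \emph{natural filter} can exceed its budget, and~\cite{Tran} gave an example with sampled Gaussian mechanisms. The work in~\cite{Regehr} also gave the only general upper bound that we know of. For $T$ rounds of symmetric mechanisms, it guarantees $(\chi(\epsilon+1),\chi\delta)$-DP, where $\chi$ is polylogarithmic in $1/\epsilon$, $1/\delta$ and $T$. That bound grows with $T$, and it gives no guarantee at the value of $\epsilon$ promised to the MT.

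In this paper, we find the worst-case exponent of $\delta$ at the promised $\epsilon$. Our contributions are as follows, with all asymptotics taken as $\delta\to0$.
\begin{itemize}
\item We prove that the natural filter with budget $(\epsilon,\delta)$, where $\epsilon\le\ln(1/\delta)$, satisfies $(\epsilon,\delta^{3/4-o(1)})$-DP. This holds for arbitrary mechanisms and uniformly in the number of rounds (Theorem~\ref{thm:upper}).
\item For every fixed $\epsilon>0$, we construct a discounting schedule with Laplace noise whose true $\delta$ is $\Omega(\delta^{3/4})$ (Theorem~\ref{thm:lower}). Thus, an MT that wants $(\epsilon,\delta)$-DP under arbitrary re-planning can run its accountant at $\delta^{\lambda}$ for any $\lambda>4/3$, and for no $\lambda<4/3$.
\item For fixed $\epsilon>0$, we show that the exponent returns to one after an increase of $\delta^{o(1)}$ in $\epsilon$. It also equals one, with no increase in $\epsilon$, for optimal composition of $(\epsilon_t,\delta_t)$-DP mechanisms and for sampled Gaussian mechanisms (Theorems~\ref{thm:one} and~\ref{thm:gauss}).
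\end{itemize}
The upper bounds identify exponents. Their constants are not suitable for numerical calibration, and their subpolynomial factors are larger than polylogarithmic.

In probability theory, the schedule seen by the accountant is known as a decoupled tangent sequence~\cite{PG}. The classical comparisons for such sequences, e.g.,~\cite{Hitczenko}, lose a constant factor in the size of the sum, which here means a factor in $\epsilon$. Our main technical step is a comparison that keeps the threshold fixed.

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:analysis} proves the upper bound. Section~\ref{sec:discount} presents the matching schedule and the cases with exponent one. Section~\ref{sec:concl} concludes the paper.

\begin{table}[ht]
\caption{Main Notation}
\centering
\begin{tabular}{c|l}
\hline
$Y=(Y_1,\dots,Y_T)$ & The view of the server\\ \hline
$\PP,\QQ$ & The laws of $Y$ under two adjacent datasets\\ \hline
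$P_t,Q_t$ & The conditional laws of $Y_t$ given the earlier rounds\\ \hline
$L_t$ & The privacy loss function $\ln(\mathrm{d}P_t/\mathrm{d}Q_t)$\\ \hline
$X_t$, $S$ & The realized loss $L_t(Y_t)$ and its sum over all rounds\\ \hline
$q_t$ & The probability that the MT is scheduled in round $t$\\ \hline
$m$ & $\ln(1/\delta)$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
This section sets out the training process, the adversary and the privacy measure.

\subsection{Federated Learning with Adaptive Budgets}
We follow one MT, since each MT has its own privacy guarantee. Before round $t$, the server chooses a scheduling probability $q_t$ and a perturbation mechanism. The MT is scheduled with probability $q_t$, in which case it uploads a perturbed update. The server may change the mechanism, the noise level and the horizon after any round. We let $T$ be any finite upper bound on the number of rounds. Nothing below depends on the learning task, so the results also cover a single curator who answers adaptive queries.

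\subsection{Threat Model}
The server follows the protocol but tries to learn about a record of the MT. We denote by $Y_t$ everything that it sees in round $t$, including its own coins and any validation report. These variables take values in standard Borel spaces. Fix two adjacent local datasets. Let $\PP$ and $\QQ$ be the corresponding laws of the view $Y$, and let $P_t$ and $Q_t$ be the conditional laws of $Y_t$ given $Y_{<t}$. Once training has stopped, $P_t=Q_t$.

In practice, the accountant is given a pair that dominates the true conditional laws~\cite{ZDW}. By Blackwell's theorem~\cite{DRS}, the real message can then be generated from a sample of that pair without access to the dataset. Showing this sample to the server can only weaken privacy. We therefore treat the pairs given to the accountant as the true conditional laws.

\subsection{Differential Privacy}
For two distributions $P$ and $Q$, write
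\begin{equation}
H_\epsilon(P\|Q)=\sup_E\{P(E)-e^\epsilon Q(E)\}=\E_P\big[(1-e^{\epsilon-\ln(\mathrm{d}P/\mathrm{d}Q)})_+\big],
\end{equation}
and let $d_\epsilon(P,Q)=\max\{H_\epsilon(P\|Q),H_\epsilon(Q\|P)\}$.

\begin{definition}
A protocol satisfies $(\epsilon,\delta)$-DP if $d_\epsilon(\PP,\QQ)\le\delta$ for all adjacent local datasets.
\end{definition}

Let $L_t=\ln(\mathrm{d}P_t/\mathrm{d}Q_t)$, $X_t=L_t(Y_t)$ and $S=\sum_tX_t$, where infinite values are allowed. Then
\begin{equation}\label{eq:integral}
H_\epsilon(\PP\|\QQ)=\E_\PP\big[(1-e^{\epsilon-S})_+\big]=\int_0^\infty e^{-\xi}\,\PP(S\ge\epsilon+\xi)\,\mathrm{d}\xi .
\end{equation}

\section{Privacy Analysis}\label{sec:analysis}
We first state what an exact accountant certifies. We then compare the realized privacy loss with the loss that the accountant considers, and derive the privacy guarantee.

\subsection{Exact Accounting of the Realized Schedule}
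Algorithm~\ref{alg:filter} is the natural filter of~\cite{Regehr,Tran}. It is also the budget check behind CRD, with the moments accountant replaced by an exact one.

\begin{algorithm}[ht]
\caption{Training with an Exact Accountant}\label{alg:filter}
\KwIn{A privacy budget $(\epsilon,\delta)$}
\For{$t=1,\dots,T$}{
The server proposes a round, described by $(P_t,Q_t)$, based on $Y_{<t}$\;
\lIf{$d_\epsilon(P_1\otimes\cdots\otimes P_t,\;Q_1\otimes\cdots\otimes Q_t)>\delta$}{stop}
Run the round and reveal $Y_t$\;
}
\end{algorithm}

Each view determines a sequence of pairs. We call the product of these pairs the \emph{frozen schedule} of the view. It runs the same mechanisms again, independently and without reacting to their outputs.

\begin{definition}
A protocol is $(\epsilon,\delta)$-certified if, for all adjacent local datasets and every view,
\begin{equation}
d_\epsilon\Big(\bigotimes_{t=1}^TP_t,\ \bigotimes_{t=1}^TQ_t\Big)\le\delta .
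\end{equation}
\end{definition}

Algorithm~\ref{alg:filter} is certified for every server. The definition is symmetric in the two datasets, so it suffices to bound $H_\epsilon(\PP\|\QQ)$.

\subsection{Bounds of the Privacy Loss}
The first lemma removes very large losses and bounds the total variance.

\begin{lemma}\label{lem:range}
If a protocol is $(\epsilon,\delta)$-certified with $\epsilon\ge0$ and $\delta\le1/8$, then along every view
\begin{equation}
\sum_tP_t(|L_t|>\epsilon+1)\le8\delta,\qquad \sum_t\E_{P_t}[\min\{L_t^2,1\}]\le7\epsilon+28 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take a set $J$ of rounds with $\Lambda=\sum_{t\in J}P_t(L_t>\epsilon+1)\le1$. Consider the event that some round of $J$ has loss above $\epsilon+1$ in the frozen schedule. Its probability is at least $(1-e^{-1})\Lambda$ under $\bigotimes P_t$ and at most $e^{-\epsilon-1}\Lambda$ under $\bigotimes Q_t$. Hence $\delta\ge(1-2/e)\Lambda$, which gives $\Lambda\le4\delta$. This applies to every single round. Since $8\delta\le1$, adding rounds one at a time extends it to the set of all rounds. By symmetry, $\sum_tQ_t(L_t<-\epsilon-1)\le4\delta$, and $P_t\le Q_t$ on these events. The first bound follows.

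The total loss of the frozen schedule is at most $\epsilon+1$ with probability at least $1-\delta/(1-e^{-1})\ge1/2$. Thus the numbers $b_t=\E_{P_t}[e^{-L_t/2}]$ satisfy $\prod_tb_t\ge e^{-(\epsilon+1)/2}/2$, and so $\sum_t(1-b_t)\le\epsilon/2+2$. The second bound follows from $\min\{x^2,1\}\le7(1-e^{-x/2})^2$ and $\E_{P_t}[(1-e^{-L_t/2})^2]\le2(1-b_t)$.
\end{IEEEproof}

The second lemma says that a frozen schedule has a fair chance of reaching a typical realized sum, up to an exponentially small error.

\begin{lemma}\label{lem:decouple}
Let $m$ exceed a sufficiently large absolute constant. Let $Z_1,\dots,Z_T$ be real random variables adapted to a filtration $(\mathcal G_t)$, with $\E\sum_tZ_t^2\le e^{2m}$. Let $\mu_t$ be the conditional law of $Z_t$ given $\mathcal G_{t-1}$. Then, with probability at least $0.9$,
\begin{equation}
\Big(\bigotimes_t\mu_t\Big)\Big\{z:\ \sum_tz_t\ge\sum_tZ_t-e^{-2m}\Big\}\ge\exp(-\ln^4m).
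\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:decouple}.
\end{IEEEproof}

Privacy violations are not typical, and the next lemma is the comparison that we need for them.

\begin{lemma}\label{lem:key}
Let a protocol be $(\epsilon,\delta)$-certified, where $m=\ln(1/\delta)$ exceeds a sufficiently large absolute constant and $0\le\epsilon\le m$. For $\xi\in[\delta,1]$, let
\begin{equation}
\mathcal A=\{S\ge\epsilon+\xi\ \text{and}\ |X_t|\le\epsilon+1\ \text{for all}\ t\},\qquad\pi=\PP(\mathcal A),
\end{equation}
and suppose that $\pi\ge\delta$. Then there are $z_1,z_2,\ldots\in[\xi,1]$ and $u_1,u_2,\ldots\ge0$ with $\sum_ju_j\le\ln(1/\pi)+3m^{4/5}$ such that
\begin{equation}\label{eq:key}
\delta\ \ge\ e^{-5m^{4/5}}\;\pi\,e^{-u_j}\,z_j\prod_{i<j}\frac{z_j}{z_i}\qquad\text{for every }j\ge1 .
\end{equation}
If every $L_t$ has a median $c_t$ under $P_t$ with $P_t(c_t<L_t<\infty)=0$, we can take $z_j=\xi$ and $u_j=0$ for all $j$.
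\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

The factors in~\eqref{eq:key} have a simple meaning. A violating view contains a few surprising outcomes, with sizes $z_1\ge z_2\ge\cdots$ and probabilities of roughly $e^{-u_1},e^{-u_2},\dots$. The frozen schedule can imitate this view coarsely with probability about $\pi$. It can also produce the $j$-th surprise twice, at an extra cost $e^{-u_j}$, and so exceed $\epsilon$ by about $z_j$. To keep this margin, it must reproduce each larger surprise to accuracy $z_j$, which costs a factor $z_j/z_i$.

\subsection{Privacy Guarantee}

\begin{theorem}\label{thm:upper}
There is an absolute constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $m=\ln(1/\delta)$ and $0\le\epsilon\le m$. Every $(\epsilon,\delta)$-certified protocol satisfies
\begin{equation}
\big(\epsilon,\ \delta^{3/4}e^{7m^{4/5}}\big)\text{-DP}.
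\end{equation}
Moreover, for every $\xi\in[\delta,1]$ and every integer $n\ge1$,
\begin{equation}\label{eq:tail}
\PP(S\ge\epsilon+\xi)\le e^{6m^{4/5}}\,\delta^{n/(n+1)}\,\xi^{-(n+1)/4}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:range} and a union bound, $\PP(S\ge\epsilon+\xi)\le\pi+8\delta$. This proves~\eqref{eq:tail} if $\pi<\delta$. Otherwise, we multiply~\eqref{eq:key} over $j=1,\dots,n$ and use the bound on $\sum_ju_j$ to obtain
\begin{equation}
\delta^n\ge e^{-5(n+1)m^{4/5}}\,\pi^{n+1}\prod_{j=1}^nz_j^{\,2j-n}.
\end{equation}
The positive exponents sum to $n+(n-2)+\cdots=\lfloor(n+1)^2/4\rfloor$. Since $\xi\le z_j\le1$, the product is at least $\xi^{(n+1)^2/4}$. Taking the $(n+1)$-th root gives~\eqref{eq:tail}.

For $n=3$, the right side of~\eqref{eq:tail} is $e^{6m^{4/5}}\delta^{3/4}/\xi$. We split the integral~\eqref{eq:integral} at $\delta$ and at $1$, and use the bound at $\xi=1$ on the last piece. This yields
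\begin{equation}\label{eq:integrate}
H_\epsilon(\PP\|\QQ)\le\delta+(m+1)\,e^{6m^{4/5}}\delta^{3/4}\le e^{7m^{4/5}}\delta^{3/4}.
\end{equation}
The other direction follows by symmetry.
\end{IEEEproof}

Theorem~\ref{thm:upper} uses only three of the inequalities in~\eqref{eq:key}. The next section shows that no further argument can improve the exponent.

\section{Discounting Methods under Exact Accounting}\label{sec:discount}
We first give a discounting schedule that attains the exponent $3/4$. We then identify settings in which re-planning costs only a subpolynomial factor.

\subsection{A Worst-Case Discounting Schedule}
Consider a scalar update that equals $1$ on one dataset and $0$ on the other. In a \emph{Laplace round of level $b$}, the MT adds Laplace noise of scale $1/b$ if it is scheduled. The server sees whether it is scheduled. If it is not, the privacy loss is $0$. If it is, the loss lies in $[-b,b]$ and equals $b$ with probability $1/2$.

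Given a positive integer $R$, put
\begin{equation}
\xi=\frac{\epsilon}{4R},\qquad q=\frac{\delta}{2\xi},\qquad b_i=\frac{\epsilon}{4}+i\xi\quad(1\le i\le R).
\end{equation}
The server plans $R+1$ rounds and proceeds as follows.
\begin{itemize}
\item \textbf{Step 1}: \emph{Noise reduction.} For $i=1,\dots,R$, it runs a Laplace round of level $b_i$ with scheduling probability $q$, until the MT is first scheduled. If this never happens, it stops.
\item \textbf{Step 2}: \emph{Discounting.} If the MT is first scheduled in round $i$, the server cuts the horizon to $i+1$. The last round has scheduling probability $1$ and level $\epsilon+\xi-b_i$.
\end{itemize}
The last level lies in $(\epsilon/2,3\epsilon/4]$. Thus, as in CRD, neither the noise scale nor the horizon ever increases.

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$, $0<\delta<1$, and let $R$ be an integer with $\epsilon/4\le R\le\sqrt{\epsilon/2}\,\delta^{-1/4}$. The above protocol is $(\epsilon,\delta)$-certified, but
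\begin{equation}
H_\epsilon(\PP\|\QQ)\ge H_{\epsilon+\epsilon/(8R)}(\PP\|\QQ)\ge\frac{R\,\delta}{64}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The assumptions give $\xi\le1$ and $qR=2\delta R^2/\epsilon\le\sqrt\delta$. Freeze the schedule whose horizon was cut after round $i$, and consider its first $i$ rounds.
\begin{itemize}
\item If the MT is scheduled in none of them, or only in one round $j<i$, the total loss is at most $\epsilon$.
\item If it is scheduled only in round $i$, the total loss is at most $\epsilon+\xi$. This has probability at most $q$.
\item It is scheduled at least twice with probability at most $(qR)^2/2$.
\end{itemize}
Hence $H_\epsilon\le q\xi+(qR)^2/2\le\delta$ for this frozen schedule. Laplace pairs are symmetric, so the same holds in the other direction. The schedule without Step~2 is a prefix of the one with $i=R$, so the protocol is certified.

In the adaptive protocol, Step~2 occurs with probability $1-(1-q)^R\ge qR/2$. Both uploads then have their largest loss with probability $1/4$, and in that case $S=\epsilon+\xi$. Therefore
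\begin{equation}
H_{\epsilon+\xi/2}(\PP\|\QQ)\ge\frac{qR}{8}\big(1-e^{-\xi/2}\big)\ge\frac{qR\xi}{32}=\frac{R\delta}{64}.
\end{equation}
\end{IEEEproof}

The server has $R$ opportunities to exceed the budget, while each frozen schedule is charged for only one of them. The construction is limited by the event that the MT is scheduled twice. Choosing the largest admissible $R$ and using Theorem~\ref{thm:upper} gives our main conclusion.

\begin{corollary}\label{cor:main}
Let $\delta^*(\epsilon,\delta)$ be the supremum of $d_\epsilon(\PP,\QQ)$ over all $(\epsilon,\delta)$-certified protocols with finitely many rounds. For every fixed $\epsilon>0$,
\begin{equation}
\lim_{\delta\to0}\frac{\ln\delta^*(\epsilon,\delta)}{\ln\delta}=\frac34 .
\end{equation}
In particular, for fixed $\lambda>0$ and all sufficiently small $\delta$, Algorithm~\ref{alg:filter} with budget $(\epsilon,\delta^\lambda)$ guarantees $(\epsilon,\delta)$-DP if $\lambda>4/3$ and fails to do so if $\lambda<4/3$.
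\end{corollary}

\subsection{Cases with Subpolynomial Loss}
The above schedule needs both a very small margin and rare participation. We now show that a polynomial loss is impossible with a larger margin, or with Laplace noise under full participation. We also treat the optimal composition theorem~\cite{KOV,MV}. It represents an $(\epsilon_t,\delta_t)$-DP round by a symmetric pair whose loss is $+\infty$ with probability $\delta_t$, and is otherwise $\epsilon_t$ or $-\epsilon_t$ with odds $e^{\epsilon_t}:1$. We call this the \emph{worst-case $(\epsilon_t,\delta_t)$ pair}.

\begin{theorem}\label{thm:one}
Under the assumptions of Theorem~\ref{thm:upper}, the following statements hold.
\begin{enumerate}
\item For every $\beta\in(0,1]$, the protocol satisfies $\big(\epsilon+\delta^\beta,\ \delta^{1-5\sqrt\beta/4}\,e^{6m^{4/5}}\big)$-DP.
\item Suppose that each round is a worst-case $(\epsilon_t,\delta_t)$ pair or a Laplace round with $q_t=1$, with adaptively chosen parameters. Then the protocol satisfies $\big(\epsilon,\ \delta\,e^{7m^{4/5}}\big)$-DP.
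\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the first statement, apply~\eqref{eq:tail} with $\xi=\delta^\beta$ and $n+1=\lceil2/\sqrt\beta\rceil$. We have $1/(n+1)+\beta(n+1)/4\le5\sqrt\beta/4$ and $H_{\epsilon+\xi}(\PP\|\QQ)\le\PP(S\ge\epsilon+\xi)$.

For the second statement, both kinds of pairs are symmetric, and their loss reaches or exceeds its largest finite value with probability at least $1/2$. The last part of Lemma~\ref{lem:key} therefore applies. With $j=1$, it gives $\PP(S\ge\epsilon+\xi)\le e^{6m^{4/5}}\delta/\xi$ for $\xi\in[\delta,1]$. We then integrate as in~\eqref{eq:integrate}.
\end{IEEEproof}

Since $\beta$ may depend on $\delta$, any slack of size $\delta^{o(1)}$ restores the exponent one. A polynomially small slack does not. For fixed $\epsilon>0$ and $0<\beta<1/4$, Theorem~\ref{thm:lower} with $R=\lfloor\epsilon\delta^{-\beta}/8\rfloor$ gives $H_{\epsilon+\delta^\beta}(\PP\|\QQ)=\Omega(\delta^{1-\beta})$.

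\subsection{Gaussian Noise with Varying Parameters}
In a \emph{sampled Gaussian round}, the MT is visibly scheduled with probability $q_t$. If it is scheduled, the pair of laws is
\begin{equation}
\big((1-p_t)\mathcal N(0,1)+p_t\mathcal N(a_t,1),\ \ \mathcal N(0,1)\big),
\end{equation}
in this order in every round. Here $p_t$ is a hidden sampling rate, and $a_t\ge0$ is the ratio of the sensitivity to the standard deviation of the noise. The case $q_t=1$ is the pair analyzed in~\cite{Abadi,Wei}. The case $p_t=1$ is random scheduling as the server sees it.

\begin{theorem}\label{thm:gauss}
Fix $\epsilon>0$. Every $(\epsilon,\delta)$-certified protocol made of sampled Gaussian rounds, with adaptively chosen $q_t$, $p_t$ and $a_t$, satisfies $(\epsilon,\delta^{1-o(1)})$-DP as $\delta\to0$. The term $o(1)$ depends only on $\epsilon$ and $\delta$.
\end{theorem}
\begin{IEEEproof}
We show that a certificate at $\epsilon$ implies a nearly equal one at a smaller threshold. Fix $\gamma\in(0,1)$ and choose $0<\eta<\min\{1,\epsilon/8\}$ with $(1-4\eta/\epsilon)^2>1-\gamma$. Constants in this proof depend only on $\epsilon$ and $\gamma$.

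Take a frozen schedule and condition on its scheduling outcomes. We obtain a pair $(P,Q)$ in which $Q$ is a standard Gaussian measure and $L=\ln(\mathrm{d}P/\mathrm{d}Q)$ is convex. Put $d=d_\epsilon(P,Q)$. We claim that
\begin{equation}\label{eq:regular}
d_{\epsilon-\eta}(P,Q)\le C\,d^{1-\gamma}.
\end{equation}
We may assume that $d$ is small and that $P\ne Q$, so that $L$ is unbounded above.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality~\cite{Ehrhard} states that
\[
\Phi^{-1}\big(Q(\theta E+(1-\theta)F)\big)\ge\theta\,\Phi^{-1}(Q(E))+(1-\theta)\,\Phi^{-1}(Q(F))
\]
for convex sets $E,F$ and $\theta\in(0,1)$. As in~\cite{PV}, it follows that $G(x)=\Phi^{-1}(Q(L\le x))$ is concave.

Since $\E_Q[(e^L-e^\epsilon)_+]\le d$, we have $Q(L>\epsilon+\eta)\le d/\eta$. That is, $G(\epsilon+\eta)\ge g$, where $g=-\Phi^{-1}(d/\eta)$. Markov's inequality gives $Q(L\le\eta)\ge1-e^{-\eta}$, so $G(\eta)\ge-O(1)$. In addition,
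\[
1=\E_Q[e^L]\le e^{-\eta}+e^\epsilon Q(L>-\eta)+d,
\]
so $G(-\eta)\le O(1)$. Two applications of concavity now give
\begin{align}
G(\epsilon-3\eta)&\ge(1-4\eta/\epsilon)g-O(1),\\
G(-\epsilon+\eta)&\le2G(-\eta)-G(\epsilon-3\eta)\le-(1-4\eta/\epsilon)g+O(1).
\end{align}
Because $g\sim\sqrt{2\ln(1/d)}$, both $Q(L>\epsilon-\eta)$ and $Q(L\le-\epsilon+\eta)$ are $O(d^{1-\gamma})$. The claim follows from
\[
H_{\epsilon-\eta}(P\|Q)\le d+e^\epsilon Q(L>\epsilon-\eta),\qquad H_{\epsilon-\eta}(Q\|P)\le Q(L\le-\epsilon+\eta).
\]

The scheduling outcomes are visible and have the same law under both datasets. Each divergence of the frozen schedule is therefore the average of the conditional ones, and the average of $d$ is at most $2\delta$. By~\eqref{eq:regular} and Jensen's inequality, the protocol is $(\epsilon-\eta,\delta_1)$-certified with $\delta_1=C(2\delta)^{1-\gamma}$. We apply the first part of Theorem~\ref{thm:one} to this certificate, with $\delta_1^\beta=\eta$. Since $\beta\to0$, we obtain $(\epsilon,\delta^{1-\gamma-o(1)})$-DP. Finally, $\gamma$ was arbitrary.
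\end{IEEEproof}

Hence the Gaussian counterexample of~\cite{Tran} cannot be amplified to a polynomial loss at fixed $\epsilon$. Under random scheduling with adaptive parameters, the worst-case exponent is $1$ for Gaussian noise and $3/4$ for Laplace noise.

\section{Conclusion}\label{sec:concl}
We have studied protocols that re-plan their privacy budget during training and check the realized schedule with an exact accountant. At any fixed $\epsilon>0$, a reported $\delta$ corresponds to a true value of $\delta^{3/4+o(1)}$ in the worst case. A discounting schedule with random scheduling and Laplace noise attains this exponent. For sampled Gaussian mechanisms, and for optimal composition of per-round parameters, the true value is at most $\delta^{1-o(1)}$.

Two questions remain open. With a slack $\delta^\beta$ in $\epsilon$, where $0<\beta<1/4$, our bounds place the exponent between $\max\{3/4,\,1-5\sqrt\beta/4\}$ and $1-\beta$. It would also be useful to reduce the subpolynomial factors far enough for numerical calibration.

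\appendices

\section{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}
Both appendices use the following standard facts. All estimates assume that $m$ is large.
\begin{itemize}
\item[(F1)] For any law $\mu$ on the extended real line, the set $\{z:\mu([z,\infty])<\theta\}$ has measure at most $\theta$.
\item[(F2)] If adapted events $E_t$ have conditional probabilities $a_t$ given the past, then $\Pr(\bigcup_tE_t\text{ occurs and }\sum_ta_t<\omega)\le\omega$. Indeed, this probability is at most $\E\sum_ta_t\mathbf 1\{a_1+\cdots+a_t<\omega\}$.
\item[(F3)] (Freedman~\cite{Freedman}) Consider a martingale that starts at $0$ and has increments bounded by $b$. The probability that it reaches $x>0$ while its total conditional variance is at most $v$ is at most $\exp(-x^2/(2v+2bx))$.
\item[(F4)] (Bernstein~\cite{BLM}) For independent $V_t\le b$ with $\sum_t\E V_t^2\le v$, we have $\Pr(\sum_t(V_t-\E V_t)\ge x)\le\exp(-x^2/(2v+2bx/3))$.
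\item[(F5)] (Harris~\cite{BLM}) Under a product measure on $\mathbb R^T$, the probability of an intersection of increasing events is at least the product of their probabilities.
\end{itemize}

We subtract a median of $\mu_t$ from both $Z_t$ and $z_t$. This leaves the event in the lemma unchanged. Now each $\mu_t$ has median $0$, and $\E\sum_tZ_t^2\le6e^{2m}$.

Let $K=\lceil\ln^2m\rceil$ and $s_0=e^{-3m}$. A \emph{scale} is a number $2^is_0$ with $0\le i\le\lceil8m\rceil$. The largest scale exceeds $e^{2m}$. For a scale $s$, define
\[
\psi_s(z)=\max\{-s,\min\{z,s\}\},\qquad v(s)=s^{-2}\sum_t\E_{\mu_t}[\psi_s^2].
\]
Note that $v(s/2)\le4v(s)$ and $\sum_t\mu_t(|z|>s)\le v(s)$. Call a value $z$ \emph{rare} in round $t$ if $\mu_t([z,\infty))<m^{-5}$. By (F1), the rare values have mass at most $m^{-5}$ in each round.

With probability $1-o(1)$, the following statements all hold.
\begin{itemize}
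\item[(a)] We have $\max_t|Z_t|\le e^{2m}$, and $v(s)\le4K$ at the largest scale.
\item[(b)] For each scale with $v(s)\le4K$, at most $8K$ rounds have $Z_t>s$, and $\sum_t(\psi_s(Z_t)-\E_{\mu_t}\psi_s)\le Ks/60$.
\item[(c)] For all scales $s$ and $a$, if some rare $Z_t$ is at least $s+a$, then $\sum_t\mu_t(z\text{ is rare and }z\ge s+a)\ge m^{-3}$.
\end{itemize}
Statement (a) follows from Markov's inequality. By (F3), statement (b) fails with probability $e^{-\Omega(K)}$ at each of the $O(m)$ scales. By (F2), statement (c) fails with probability at most $m^{-3}$ for each of the $O(m^2)$ pairs of scales.

Fix such an outcome, and let $s$ be the smallest scale with $v(s)\le4K$. Then either $s=s_0$ or $v(s)>K$. We bound the probabilities of three increasing events under $\bigotimes_t\mu_t$.

\emph{1) Negative part.} Let $E_1$ be the event that $z_t\ge-s$ for all $t$. The numbers $\mu_t(z<-s)$ are at most $1/2$ and sum to at most $4K$. Hence $\Pr(E_1)\ge4^{-4K}$.

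\emph{2) Bounded part.} Let $E_2$ be the event $\sum_t\psi_s(z_t)\ge\sum_t\psi_s(Z_t)-Ks_0$. If $s=s_0$, then (b) and Chebyshev's inequality give $\Pr(E_2)\ge1/2$.

Otherwise, $v(s)>K$. A variable with median $0$ has variance at least half of its second moment. The variances of the $\psi_s(z_t)$ thus sum to more than $Ks^2/2$, and each is at most $s^2$. We can therefore partition the rounds into $\lfloor K/4\rfloor$ blocks, each with variance at least $s^2$. Let $U$ be the centered sum over one block, with variance $\sigma^2$. Then $\E U^4\le3\sigma^4+4s^2\sigma^2\le7\sigma^4$, and H\"older's inequality gives $\E U_+=\E|U|/2\ge\sigma/6$. By the Cauchy--Schwarz inequality, $\Pr(U\ge\sigma/12)\ge1/144$. If this event occurs in every block, the full sum exceeds its mean by at least $Ks/60$. In view of (b), $\Pr(E_2)\ge144^{-K}$ in both cases.

\emph{3) Positive part.} Let $E_3$ be the event $\sum_t(z_t-s)_+\ge\sum_t(Z_t-s)_+-8Ks_0$. Let $J$ be the set of rounds in which $Z_t>s$ and $Z_t$ is not rare. We require $z_t\ge Z_t$ on $J$, which has probability at least $m^{-40K}$. This implies $E_3$ if every rare $Z_t$ is below $s+s_0$.

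Otherwise, let $a$ be the largest scale for which some rare $Z_t$ is at least $s+a$. By (a) and (b), the rare values contribute at most $16Ka$ to $\sum_t(Z_t-s)_+$. The masses in (c) are each at most $m^{-5}$, and those outside $J$ sum to at least $m^{-3}/2$. We can thus form $16K$ disjoint groups of rounds outside $J$, each with mass in $[m^{-4},2m^{-4}]$. Each group contains a value $z_t\ge s+a$ with probability at least $m^{-5}$. Hence $\Pr(E_3)\ge m^{-120K}$ in both cases.

By (F5), $\Pr(E_1\cap E_2\cap E_3)\ge e^{-O(\ln^3m)}\ge\exp(-\ln^4m)$. On this intersection,
\[
\sum_tz_t=\sum_t\big[\psi_s(z_t)+(z_t-s)_+\big]\ge\sum_t\big[\psi_s(Z_t)+(Z_t-s)_+\big]-9Ks_0\ge\sum_tZ_t-e^{-2m}.
\]
The lemma follows. \hfill$\square$

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We condition on $\mathcal A$, select a typical view, and show that its frozen schedule has a large loss with the required probability.

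\subsection*{Step 1: Conditioning on the violation}
Let $\widetilde\PP=\PP(\cdot\mid\mathcal A)$, with expectation $\widetilde\E$, and let $h_t(Y_1,\dots,Y_t)=\PP(\mathcal A\mid Y_1,\dots,Y_t)$. Under $\widetilde\PP$, the conditional law of $Y_t$ is the Doob transform
\[
\widetilde P_t=e^{w_t}P_t,\qquad w_t(y)=\ln\frac{h_t(Y_{<t},y)}{h_{t-1}(Y_{<t})}.
\]
Put $W_t=w_t(Y_t)$ and $\kappa_t=\mathrm{KL}(\widetilde P_t\|P_t)$. Telescoping and the chain rule give
\begin{equation}\label{eq:telescope}
\sum_tW_t=\ln(1/\pi)\quad\widetilde\PP\text{-a.s.},\qquad\widetilde\E\sum_t\kappa_t=\ln(1/\pi)\le m .
\end{equation}
The function $\phi(w)=w+e^{-w}-1$ satisfies $\phi(w)\ge w^2/(2+w_+)$. Since $\E_{\widetilde P_t}[e^{-w_t}]\le1$, we have $\E_{\widetilde P_t}[\phi(w_t)]\le\kappa_t$.

Call an outcome $y$ of round $t$ \emph{costly} if $w_t(y)>\sqrt m$, and let $I$ be the set of rounds in which $Y_t$ is costly. We have $w\le2\phi(w)$ on costly outcomes and $w^2\le2\sqrt m\,\phi(w)$ on the others. Hence
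\begin{equation}\label{eq:moments}
\widetilde\E\sum_{t\in I}W_t\le2m,\qquad\widetilde\E|I|\le2\sqrt m,\qquad\widetilde\E\sum_{t\notin I}W_t^2\le2m^{3/2}.
\end{equation}
Let $\lambda_t$ be the $\widetilde P_t$-probability of a costly outcome. When $\lambda_t<1$, let $B_t$ be $\widetilde P_t$ conditioned on the outcome not being costly.

Let $c_t$ be the largest median of $L_t$ under $P_t$. By Lemma~\ref{lem:range}, $|c_t|\le\epsilon+1$. Call round $t$ \emph{heavy} if $\kappa_t>m^{-9}$ and \emph{light} otherwise. This is determined by $Y_{<t}$, and by~\eqref{eq:telescope} the expected number of heavy rounds is at most $m^{10}$. In a light round, the bound on $\E_{\widetilde P_t}[\phi(w_t)]$ and Pinsker's inequality give
\begin{equation}\label{eq:light}
\lambda_t\le m^{-9},\qquad B_t(L_t\le c_t)\ge\tfrac12-\sqrt{\kappa_t/2}-\lambda_t\ge\tfrac14 .
\end{equation}

We classify the costly outcomes by cost and size. A \emph{cell} is a triple $\Gamma=(\ell,\rho,\nu)$, where $\ell\le\lceil200m\rceil$ and $\nu\le e^{3m}$ are positive integers and $\rho\in[e^{-2m},1]$ is a power of two. In round $t$, we identify $\Gamma$ with the set of costly $y$ such that
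\[
\lceil w_t(y)\rceil=\ell,\qquad\lfloor(L_t(y)-c_t)/\rho\rfloor=\nu .
\]
In particular, $P_t(\Gamma)\ge e^{-\ell}\widetilde P_t(\Gamma)$. The weight of $\Gamma$ is $\omega(\Gamma)=1/(\nu m^4)$, and all the weights sum to $O(1/m)$. We call $\Gamma$ \emph{thin} in round $t$ if the round is light and $\widetilde P_t(\Gamma)\le\omega(\Gamma)/m^2$. Set $a_t(\Gamma)=\widetilde P_t(\Gamma)$ in that case and $a_t(\Gamma)=0$ otherwise.

\subsection*{Step 2: Selecting a view}
Write $B=\bigotimes_{t\notin I}B_t$, $S^\circ=\sum_{t\notin I}X_t$ and $W^\circ=\sum_{t\notin I}W_t$. We claim that the following properties hold together with positive $\widetilde\PP$-probability.
\begin{itemize}
\item[(G1)] $\sum_{t\in I}W_t\le200m$. In particular, $|I|\le k$, where $k=200\sqrt m$.
\item[(G2)] $\sum_{t\notin I}\ln\frac1{1-\lambda_t}\le200\sqrt m$, \ $\sum_{t\notin I}\E_{B_t}[w_t^2]\le200m^{3/2}$, \ and \ $\sum_{t\notin I}\E_{B_t}[w_t]\le W^\circ+15m^{3/4}$.
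\item[(G3)] Every heavy $t\in I$ satisfies $P_t(L_t\ge X_t)\ge m^{-12}e^{-W_t}$.
\item[(G4)] If $Y_t\in\Gamma$ for a cell $\Gamma$ that is thin in round $t$, then $\sum_{\tau=1}^Ta_\tau(\Gamma)\ge\omega(\Gamma)$.
\item[(G5)] $B\{y:\sum_{t\notin I}L_t(y_t)\ge S^\circ-e^{-2m}\}\ge\exp(-\ln^4m)$.
\end{itemize}

By~\eqref{eq:moments} and Markov's inequality, (G1) and the first two parts of (G2) each fail with probability at most $0.01$. Here we use $(1-\lambda)\ln\frac1{1-\lambda}\le\lambda$. The martingale $\sum_{t\notin I}(W_t-\E_{B_t}[w_t])$ has second moment at most $2m^{3/2}$, so the same bound holds for the last part of (G2).

For (G3), fix a round and a positive integer $\ell\le\lceil200m\rceil$. By (F1), the outcomes with $\lceil w_t\rceil=\ell$ that violate the inequality have $P_t$-mass at most $m^{-12}e^{1-\ell}$. Their $\widetilde P_t$-mass is thus at most $e\,m^{-12}$. Summing over $\ell$ and the heavy rounds, the probability that (G1) holds and (G3) fails is $O(1/m)$. By (F2), (G4) also fails with probability $O(1/m)$.

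For (G5), we apply Lemma~\ref{lem:decouple} under $\widetilde\PP$ to $Z_t=X_t\mathbf 1\{t\notin I\}$, with $\mathcal G_{t-1}$ generated by $Y_{<t}$ and $\mathbf 1\{t\in I\}$. The conditional law of $Z_t$ is the law of $L_t$ under $B_t$ if $t\notin I$, and a point mass at $0$ otherwise. The moment condition holds because Lemma~\ref{lem:range} gives $\widetilde\E\sum_tX_t^2\le(\epsilon+1)^2(7\epsilon+28)/\pi\le e^{2m}$. So (G5) fails with probability at most $0.1$, and the claim is proved.

From now on, we fix a view in $\mathcal A$ that satisfies (G1)--(G5) and the identity in~\eqref{eq:telescope}. All the laws and functions above are then fixed. Let $P^\circ=\bigotimes_{t\notin I}P_t$.

\subsection*{Step 3: Returning to the original measure}
We show that, for every event $E$,
\begin{equation}\label{eq:transfer}
B(E)\ge\tfrac12\exp(-\ln^4m)\quad\Longrightarrow\quad P^\circ(E)\ge\exp(-W^\circ-3m^{4/5}).
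\end{equation}
Under $B$, the variables $w_t(y_t)$ are independent and at most $\sqrt m$. By (G2) and (F4), their sum exceeds $W^\circ+2m^{4/5}$ with probability $e^{-\Omega(m^{1/10})}\le\frac14\exp(-\ln^4m)$. Outside this exceptional event, $\mathrm{d}B/\mathrm{d}P^\circ\le\exp(W^\circ+2m^{4/5}+200\sqrt m)$. This proves~\eqref{eq:transfer}.

Taking $E$ to be the whole space gives $W^\circ\ge-3m^{4/5}$. By~\eqref{eq:telescope},
\begin{equation}\label{eq:cost}
\sum_{t\in I}W_t\le\ln(1/\pi)+3m^{4/5}.
\end{equation}

\subsection*{Step 4: Inserting costly outcomes}
Consider a list of $h\le k+1$ cells $\Gamma_i=(\ell_i,\rho,\nu_i)$, possibly with repetitions, such that $\sum_ta_t(\Gamma_i)\ge\omega(\Gamma_i)$ for each $i$. Let
\[
F=\Big\{y:\ \sum_{t\notin I}L_t(y_t)\ge S^\circ-e^{-2m}+\sum_{i=1}^h\nu_i\rho\Big\}.
\]
We show that
\begin{equation}\label{eq:insert}
P^\circ(F)\ge\frac{\exp(-W^\circ-3m^{4/5})}{h!}\prod_{i=1}^h\frac{e^{-\ell_i}\omega(\Gamma_i)}{20}.
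\end{equation}

Call a round $t\notin I$ \emph{free} for $y$ if $L_t(y_t)\le c_t$. Under $B$, the sum of $a_t(\Gamma_i)$ over the free rounds has independent terms in $[0,\omega(\Gamma_i)/m^2]$. By~\eqref{eq:light}, its mean is at least $\frac14(1-k/m^2)\omega(\Gamma_i)\ge\omega(\Gamma_i)/5$. By the Chernoff bound, the sum is below $\omega(\Gamma_i)/10$ with probability at most $e^{-m^2/40}$.

Let $E$ be the set of $y$ that have no costly coordinate, belong to the event in (G5), and make this sum at least $\omega(\Gamma_i)/10$ for every $i$. Then $B(E)\ge\frac12\exp(-\ln^4m)$, so~\eqref{eq:transfer} applies to $E$.

For a tuple $\tau=(\tau_1,\dots,\tau_h)$ of distinct rounds outside $I$, let $F_\tau$ be the set of points of $F$ whose costly coordinates are exactly $\tau_1,\dots,\tau_h$. Suppose that $y\in E$ and that all the $\tau_i$ are free for $y$. Replacing each $y_{\tau_i}$ by a point of $\Gamma_i$ raises the loss of that round by at least $\nu_i\rho$, and so produces a point of $F_\tau$. Resampling these coordinates independently preserves $P^\circ$. Therefore
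\[
P^\circ(F_\tau)\ge P^\circ\big(E\cap\{\text{all }\tau_i\text{ are free}\}\big)\prod_{i=1}^he^{-\ell_i}a_{\tau_i}(\Gamma_i).
\]
We sum this inequality over $\tau$. On the left, each point of $F$ is counted at most $h!$ times. On the right, we fix $y\in E$ and choose $\tau_1,\dots,\tau_h$ in turn. At the $i$-th choice, the unused free rounds carry mass at least $\omega(\Gamma_i)(1/10-h/m^2)\ge\omega(\Gamma_i)/20$. This proves~\eqref{eq:insert}.

\subsection*{Step 5: Imitating the view}
For light $t\in I$, put $x_t=X_t-c_t$, so that $x_t\le2(\epsilon+1)\le4m$. List the light rounds of $I$ with $x_t\ge\xi$ as $t_1,\dots,t_r$, in nonincreasing order of $x_t$. Define
\[
(z_j,u_j)=\big(\min\{1,x_{t_j}\},\,W_{t_j}\big)\quad\text{for }j\le r,\qquad(z_j,u_j)=(\xi,0)\quad\text{for }j>r.
\]
The bound on $\sum_ju_j$ follows from~\eqref{eq:cost}. Under the additional assumption of the lemma, $X_t\le c_t$ holds $\widetilde\PP$-almost surely, so we can select the view with $r=0$. It remains to prove~\eqref{eq:key}.

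Fix $j$, and let $\rho$ be the power of two in $(z_j/(2m),z_j/m]$. Note that $\rho\ge e^{-2m}$. For light $t\in I$ with $x_t\ge\rho$, let
\[
\Gamma^t=\big(\lceil W_t\rceil,\ \rho,\ \lfloor x_t/\rho\rfloor\big),\qquad f_t=\min\Big\{1,\frac{z_j}{\min\{1,x_t\}}\Big\}.
\]
By (G1), $\Gamma^t$ is a cell, and it contains $Y_t$. Set $f_t=1$ for the other $t\in I$. From $x_t\le4m\min\{1,x_t\}$ and the ordering of the $t_i$, we obtain
\begin{equation}\label{eq:weights}
\omega(\Gamma^t)\ge\frac{f_t}{8m^6},\qquad\prod_{t\in I}f_t=\prod_{i<j}\frac{z_j}{z_i}.
\end{equation}

We now define an event for the frozen schedule $\bigotimes_tP_t$. For each $t\in I$, we impose one condition on $y_t$, and we build a list of cells along the way.
\begin{enumerate}
\item If $t$ is heavy, we require $L_t(y_t)\ge X_t$. Its probability is bounded by (G3).
\item If $t$ is light and $x_t<\rho$, we require $L_t(y_t)\ge c_t$. This has probability at least $1/2$.
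\item If $t$ is light, $x_t\ge\rho$ and $\Gamma^t$ is not thin in round $t$, we require $y_t\in\Gamma^t$. This has probability at least $e^{-W_t-1}\omega(\Gamma^t)/m^2$.
\item If $t$ is light, $x_t\ge\rho$ and $\Gamma^t$ is thin in round $t$, we require $L_t(y_t)\ge c_t$ and put $\Gamma^t$ on the list.
\end{enumerate}
If $j\le r$, then $t_j$ falls under the fourth case. Indeed, $f_{t_j}=1$, so~\eqref{eq:light} and~\eqref{eq:weights} give $\widetilde P_{t_j}(\Gamma^{t_j})\le m^{-9}\le\omega(\Gamma^{t_j})/m^2$. In this situation, we put $\Gamma^{t_j}$ on the list a second time. By (G4), the list meets the assumption of Step~4. Our last requirement is that the coordinates outside $I$ lie in the corresponding event $F$.

In the first three cases, $L_t(y_t)\ge X_t-\rho$. In the fourth case, $L_t(y_t)\ge X_t-x_t$, and the listed cell adds at least $x_t-\rho$ to the threshold of $F$. Since $S\ge\epsilon+\xi$, our event implies
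\[
\sum_tL_t(y_t)\ge\epsilon+\xi-e^{-2m}-(k+1)\rho+z_j\mathbf 1\{j\le r\}\ge\epsilon+\frac{z_j}{2}.
\]
The last step uses $(k+1)\rho=O(z_j/\sqrt m)$, $e^{-2m}\le e^{-m}\xi$, and $z_j=\xi$ for $j>r$.

The requirements involve disjoint sets of coordinates, so their probabilities multiply. Counting its factor in~\eqref{eq:insert} where there is one, each $t\in I$ contributes at least $m^{-12}e^{-W_t}f_t$. The repeated cell contributes at least $m^{-12}e^{-u_j}$. Moreover, $h!\,m^{12(k+1)}\le e^{m^{4/5}}$. By~\eqref{eq:telescope}, \eqref{eq:insert} and~\eqref{eq:weights}, our event has probability at least
\[
e^{-4m^{4/5}}\,\pi\,e^{-u_j}\prod_{i<j}\frac{z_j}{z_i}.
\]
On this event, $1-\exp(\epsilon-\sum_tL_t(y_t))\ge z_j/4$. The certificate of the selected view bounds the product of these two quantities by $\delta$, which proves~\eqref{eq:key}. \hfill$\square$

\end{document}
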